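# Limits of tractable bounds on the stability and the chromatic numbers of vertex transitive graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Dukanovic and Rendl used approximations of the copositive cone to move the Lovász theta number toward the fractional chromatic number, and showed that vertex transitivity makes their bounds much cheaper to compute. We study how good a tractable bound can be on vertex transitive graphs with $n$ vertices. Fix $0<\varepsilon<1/2$. Unless FPT = W[1], no polynomial algorithm distinguishes such graphs with chromatic number at most $n^\varepsilon$ from those with stability number at most $n^\varepsilon$. Under the exponential time hypothesis, time $n^{(\log n)^{1-\delta}}$ does not suffice for any fixed $\delta>0$. Both statements hold for Cayley graphs of $\mathbb Z_2^N$ and for circulants of prime order. They give the optimal inapproximability exponent 1, while the earlier reductions, which assume only P ≠ NP, give at most 1/2. Without any complexity assumption, we construct for each fixed level of Parrilo's hierarchy arbitrarily large Cayley graphs of $\mathbb Z_2^N$ with fractional chromatic number $\Omega(n)$ on which the bound of that level equals the theta number and is at most $n^\varepsilon$.

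**Keywords** Copositive programming · Lovász theta number · (fractional) Chromatic number · Cayley graphs · Hardness of approximation

**Mathematics Subject Classification** 90C27 · 90C22 · 68Q17 · 05C25

## 1 Introduction

The Lovász theta number [24] gives an efficiently computable upper bound on the stability number $\alpha(G)$ and a lower bound $\Theta(G)$ on the chromatic number $\chi(G)$. De Klerk and Pasechnik [9] showed that its copositive version equals $\alpha(G)$. Dukanovic and Rendl [10] attached a bound $\Theta^{\mathcal K}(G)$ to every cone $\mathcal K$ between the semidefinite and the copositive cone, and proved that the copositive cone yields the fractional chromatic number $\chi_f(G)$. They then concentrated on vertex transitive graphs. There the programs for Parrilo's cone $\mathcal K_1$ [25] shrink, and on Hamming graphs they observed large gains over $\Theta(G)$. Later Kauers et al. [21] proved that fixed levels of Lasserre's hierarchy gain an unbounded factor on certain Hamming graphs. It is natural to ask how well a tractable bound can do on vertex transitive graphs in general.

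On arbitrary graphs with $n$ vertices, approximating $\alpha$ or $\chi$ within $n^{1-\varepsilon}$ is NP-hard [12,18,29]. Codenotti, Gerace and Vigna [8] proved hardness of the clique and coloring problems for circulants. Godsil and Rooney [13] did so for Cayley graphs of powers of a fixed group. Both papers embed a graph with $m$ vertices into a group by means of a Sidon set. The group must then have order $n=\Omega(m^2)$, so the gap that can be transferred is $O(\sqrt n)$. We are not aware of a published result beyond this square root.

We prove that, unless FPT = W[1], none of $\alpha$, $\chi_f$ and $\chi$ can be approximated within $n^{1-\varepsilon}$ in polynomial time on Cayley graphs of $\mathbb Z_p^N$, for any fixed prime $p$ and $\varepsilon>0$ (Theorem 9). The same holds for circulants of prime order (Corollary 12). Under the exponential time hypothesis we obtain a nearly tight quasi-polynomial lower bound for the underlying promise problem. Both hypotheses are stronger than P ≠ NP, and we do not prove NP-hardness.

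Our reduction encodes each solution of a constraint satisfaction problem as a large stable subgroup. Subspaces have been used in a similar role for the parameterized clique problem [7,22]. The difficulty here is that a solution has to be recovered from an arbitrary stable set with only $n^\varepsilon$ elements.

In [10, Remark 9] it is asked whether some polynomial bound beats $\Theta(G)$ whenever $\Theta(G)\ne\chi(G)$. We deduce that, unless FPT = W[1], every such candidate fails even on Cayley graphs of $\mathbb Z_2^N$ with $\Theta(G)\le n^\varepsilon$ and $\chi_f(G)\ge n^{1-\varepsilon}$ (Corollary 14). For each fixed level of Parrilo's hierarchy we prove this unconditionally, with $\chi_f(G)=\Omega(n)$ (Theorem 18).

## 2 Notation

Graphs are simple, $n$ is the number of vertices, and $\omega(G)$ is the clique number. We write $[k]:=\{1,\dots,k\}$, and $\log$ has base 2.

Let $\Gamma$ be a finite abelian group and $T=-T\subseteq\Gamma\setminus\{0\}$. The *Cayley graph* with *connection set* $T$ joins $g$ and $h$ when $g-h\in T$. It is *cubelike* if $\Gamma=\mathbb Z_2^N$, and a *circulant* if $\Gamma=\mathbb Z_n$. Binary Hamming graphs are cubelike. Algorithms receive both $\Gamma$ and $T$, and their running time is measured in terms of $n$. Cayley graphs are vertex transitive, so $\chi_f(G)=n/\alpha(G)$.

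Let $J$ be the matrix of all ones, $\mathcal P$ the semidefinite cone, $\mathcal C$ the copositive cone, and $\mathcal K^*$ the dual of a cone $\mathcal K$. For $\mathcal P\subseteq\mathcal K\subseteq\mathcal C$ the bound of [10] is

$$\Theta^{\mathcal K}(G):=\min\{t:\ Y-J\succeq0,\ Y\in\mathcal K^*,\ Y_{vv}=t\ \ \forall v,\ \ Y_{uv}=0\ \ \forall uv\in E\}.\tag{1}$$

With $\Theta:=\Theta^{\mathcal P}$ we have $\omega\le\Theta\le\Theta^{\mathcal K}\le\chi_f\le\chi$. Parrilo's cone $\mathcal K_r$ consists of the symmetric matrices $A$ for which $(\sum_ix_i^2)^r\sum_{i,j}A_{ij}x_i^2x_j^2$ is a sum of squares.

The hypothesis FPT ≠ W[1] says that no algorithm detects a $k$-clique in time $f(k)n^{O(1)}$ with $f$ computable. The exponential time hypothesis (ETH) implies that 3-SAT formulas of size $s$ cannot be decided in time $2^{O(s^\gamma)}$ for any $\gamma<1$ [20].

## 3 Constraint satisfaction and its list relaxation

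An *instance* $\Pi$ consists of a set $[k]$ of variables, a finite set $\Sigma$ of labels, and a relation $R_{uv}\subseteq\Sigma^2$ for each ordered pair of distinct variables. It is *$L$-list satisfiable* if there are sets $\Lambda_u\subseteq\Sigma$ of size at most $L$ such that

$$R_{uv}\cap(\Lambda_u\times\Lambda_v)\ne\emptyset\qquad\forall u\ne v.$$

It is *satisfiable* if this holds with $L=1$.

Any collection of constraints on pairs of distinct variables can be put in this form by intersecting the constraints on each pair. This preserves satisfiability, and it preserves the failure of $L$-list satisfiability. So does adding unconstrained variables. An instance with an empty relation can be rejected at once, so we assume that all relations are nonempty.

We use two known results. The first is [16, Theorem 2], whose combinatorial proof builds on [3]. The second is [2, Theorem 1.2].

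**Theorem 1** (Guruswami–Ren–Sandeep) *Assume FPT ≠ W[1] and fix $L$. For no computable $f$ is there an algorithm that runs in time $f(k)|\Sigma|^{O(1)}$ and distinguishes satisfiable instances from those that are not $L$-list satisfiable.* □

**Theorem 2** (Bafna–Minzer–Vyas) *For every $\eta>0$ there are a constant $c$ and a polynomial algorithm that turns a 3-SAT formula of size $s$ into a collection of constraints on pairs of distinct variables, of size at most $s(\log s)^c$ and with at most $c$ labels. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise every assignment satisfies at most a fraction $\eta$ of them.* □

If $\eta<L^{-2}$, the instance in the second case is not $L$-list satisfiable. Indeed, a random choice from the lists would satisfy each constraint with probability at least $L^{-2}$.

## 4 Layered sets

We will superimpose the labels of all $k$ variables in one short system of linear equations. The following structure allows each label to be read off again.

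**Definition 3** Let $k,D,\rho\ge1$ and $\ell\ge2$ be integers. A finite nonempty subset $X$ of an abelian group is *$(k,D,\rho,\ell)$-layered* if there are group elements $s_1,\dots,s_k$ and maps $\lambda_1,\dots,\lambda_k:X\to\{0,1,\dots,D\}$ such that

1. $|X+\{s_1,\dots,s_k\}|\le\rho|X|$;
2. $|\lambda_u^{-1}(0)|\le|X|/\ell$ for all $u$;
3. if $x,x'\in X$, $u\ne v$, $x+s_u=x'+s_v$ and $\lambda_u(x)\ge1$, then $\lambda_u(x')<\lambda_u(x)$.

The first example below uses the coordinate shifts known from zigzag codes [27]. The second uses Behrend's sphere [4].

**Lemma 4** (a) *The set $\mathbb Z_\ell^k$ is $(k,\ell-1,1,\ell)$-layered.*

(b) *The set $[d]^m\subseteq\mathbb Z^m$ is $(k,md^2,2^m,\ell)$-layered for every $\ell$ and every $k\le d^{m-2}/m$.*

*Proof* (a) Take $s_u=-e_u$, where $e_u$ is a unit vector, and $\lambda_u(x)=x_u\in\{0,\dots,\ell-1\}$. Conditions 1 and 2 are clear, and in condition 3 we have $x'_u=x_u-1$.

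(b) The squared norm takes at most $md^2$ values on $[d]^m$. Hence there are distinct $s_1,\dots,s_k\in[d]^m$ of equal norm. Put $\lambda_u(x)=md^2+1-x^Ts_u$, which lies in $[md^2]$. All sums $x+s_u$ lie in $[2d]^m$. If $x+s_u=x'+s_v$ with $u\ne v$, then

$$(x'-x)^Ts_u=(s_u-s_v)^Ts_u=\tfrac12\|s_u-s_v\|^2>0.\qquad\square$$

## 5 The Cayley graph of an instance

Let $\Pi$ be an instance with $k$ variables, let $X$ be $(k,D,\rho,\ell)$-layered, and put $M:=\rho\ell$. Suppose that a prime power $q$ and an integer $\kappa\ge1$ satisfy

$$q\ge\max\{|X|,k,D\},\qquad|\Sigma|\le q^\kappa,\qquad12M^2D\kappa\le|X|.\tag{2}$$

Choose an injection of $X$ into $\mathbb F_q$, and assign to the labels distinct polynomials of degree less than $\kappa$. Each label $a$ then becomes a function $a:X\to\mathbb F_q$, and two distinct labels agree at fewer than $\kappa$ points.

Let $\Gamma$ be the additive group of all families $h=(h_x)_{x\in X}$ of polynomials over $\mathbb F_q$ of degree less than $M$. Its order is $\nu:=q^{M|X|}$. Define the subgroups

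$$\begin{aligned}U_{u,j}&:=\{h\in\Gamma:\ h_x=0\text{ whenever }\lambda_u(x)<j\}&&(1\le j\le D+1),\\ Z_{u,j,a}&:=\{h\in U_{u,j}:\ h_x(a(x))=0\text{ whenever }\lambda_u(x)=j\}&&(1\le j\le D).\end{aligned}$$

Thus $U_{u,j+1}\le Z_{u,j,a}\le U_{u,j}$ and $U_{u,D+1}=0$. Condition 2 of Definition 3 gives

$$[\Gamma:U_{u,1}]\le\nu^{1/\ell}.\tag{3}$$

Call a pair $(h,h')\in\Gamma^2$ *forbidden* if, for some $u\ne v$ and $j,j'\in[D]$,

$$(h,h')\in\big(U_{u,j}\times U_{v,j'}\big)\setminus\bigcup_{(a,b)\in R_{uv}}\big(Z_{u,j,a}\times Z_{v,j',b}\big).\tag{4}$$

The set of forbidden pairs is closed under negation and does not contain $(0,0)$.

Let $G_\Pi$ be the Cayley graph of $\Gamma^\ell$ whose connection set consists of all $(h^1,\dots,h^\ell)$ such that $(h^i,h^{i'})$ is forbidden for some $i<i'$. It has

$$n=\nu^\ell=q^{\ell M|X|}\tag{5}$$

vertices. Since $k$, $D$ and $|\Sigma|$ are at most $n$, it can be built from $\Pi$ and the layered set in time polynomial in $n$.

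**Lemma 5** *If $\Pi$ is satisfiable, then $G_\Pi$ has a stable subgroup of index at most $n^{1/\ell}$.*

*Proof* Let $w_1,\dots,w_k$ be a satisfying assignment. Let $W\le\Gamma$ be the solution space of the equations

$$\sum_{(x,u):\ x+s_u=y}h_x(w_u(x))=0\qquad\forall y\in X+\{s_1,\dots,s_k\}.\tag{6}$$

There are at most $\rho|X|=M|X|/\ell$ equations, so $[\Gamma:W]\le\nu^{1/\ell}$.

Take $j\in[D]$, $h\in W\cap U_{u,j}$, and $x$ with $\lambda_u(x)=j$. Consider equation (6) for $y=x+s_u$. Every term $(x',v)$ other than $(x,u)$ has $v\ne u$. By condition 3 it has $\lambda_u(x')<j$, and therefore $h_{x'}=0$. The equation thus reads $h_x(w_u(x))=0$. This proves

$$W\cap U_{u,j}\subseteq Z_{u,j,w_u}.$$

Since $(w_u,w_v)\in R_{uv}$, no pair in $W^2$ is forbidden. Hence $W^\ell$ is stable, and its index is at most $\nu=n^{1/\ell}$. □

For the converse we must handle stable sets with no algebraic structure. Let $B$ be a nonempty subset of a finite abelian group. For $z\in B$ and a subgroup $H$, put

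$$c_z(H):=|B\cap(z+H)|\ge1.$$

The next lemma says that, at a typical point, these numbers obey two inequalities which would hold exactly if $B$ were a subgroup.

**Lemma 6** *Let $z$ be uniformly distributed on $B$, and let $H'\le H$ and $Z$ be subgroups. Then*

$$\text{(a)}\quad\mathbb E\,\frac{c_z(H)}{c_z(H')}\le[H:H'],\qquad\qquad\text{(b)}\quad\mathbb E\,\frac{c_z(H\cap Z)\,c_z(H')}{c_z(H)\,c_z(H'\cap Z)}\le1.$$

*Proof* (a) Condition on the coset $K$ of $H$ that contains $z$. The conditional expectation is $\sum_{z\in B\cap K}1/c_z(H')$. This is the number of cosets of $H'$ in $K$ that meet $B$.

(b) Condition on the coset $K'$ of $H'$ that contains $z$, and let $K\supseteq K'$ be the corresponding coset of $H$. The conditional expectation is

$$\frac1{|B\cap K|}\sum_{z\in B\cap K'}\frac{c_z(H\cap Z)}{c_z(H'\cap Z)}.$$

Group the terms by cosets of $H'\cap Z$. Each group sums to the number of points of $B$ in the surrounding coset of $H\cap Z$. Distinct cosets of $H'\cap Z$ in $K'$ lie in distinct cosets of $H\cap Z$, all contained in $K$. So the sum is at most $|B\cap K|$. □

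**Lemma 7** *Suppose that $\Pi$ is not $2M$-list satisfiable. Let $B\subseteq\Gamma^2$ be nonempty, and suppose that no difference of two elements of $B$ is forbidden. Then some $z\in B$ satisfies*

$$\min\{c_z(\Gamma\times0),\ c_z(0\times\Gamma)\}\le\nu^{2/\ell}.$$

*Proof* Put $\sigma:=q^\kappa$ and $\tau:=\sigma^{M+8}$. By (2), each of $k$, $D$ and $|\Sigma|$ is at most $\sigma$. For $A\subseteq\Sigma$ let

$$Z_{u,j,A}:=U_{u,j}\cap\bigcap_{a\in A}Z_{u,j,a}.$$

We first show that

$$[Z_{u,j,A}:U_{u,j+1}]\le\sigma^{\binom M2}\qquad\text{if }|A|=M.\tag{7}$$

A point $x$ with $\lambda_u(x)=j$ contributes $M-|\{a(x):a\in A\}|$ to the dimension of this quotient over $\mathbb F_q$. That is at most the number of pairs of labels in $A$ which agree at $x$. Each pair agrees at fewer than $\kappa$ points, and (7) follows.

*Choice of $z$.* Apply Lemma 6(a) to all pairs $(H,H')$ of the forms

$$(\Gamma\times0,\ U_{u,1}\times0)\qquad\text{and}\qquad(Z_{u,j,A}\times0,\ U_{u,j+1}\times0),\quad|A|=M.\tag{8}$$

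Apply Lemma 6(b) to all triples

$$H=U_{u,j}\times U_{v,j'},\qquad H'=Z_{u,j,A}\times0,\qquad Z=Z_{u,j,a}\times\Gamma,\qquad|A|<M.\tag{9}$$

Here $j,j'\in[D]$. Do the same with the two factors of $\Gamma^2$ exchanged. This gives at most $6\sigma^{M+5}<\tau$ random variables. By Markov's inequality there is a point $z\in B$ at which each of them is at most $\tau$ times the bound of Lemma 6.

Fix this $z$, and suppose that both $c_z(\Gamma\times0)$ and $c_z(0\times\Gamma)$ exceed $\nu^{2/\ell}$. For $U\le\Gamma$ write $c(U):=c_z(U\times0)$.

*Choice of layers.* By (3) and (8), $c(U_{u,1})>\nu^{1/\ell}/\tau$. Also $c(U_{u,D+1})=1$. So for every $u$ there is $j=j(u)\in[D]$ with

$$\frac{c(U_{u,j})}{c(U_{u,j+1})}>\frac{\nu^{1/(\ell D)}}{\tau}\ge\frac{q^{|X|/D}}\tau.\tag{10}$$

Choose $j'(u)$ in the same way for the second factor.

*Choice of labels.* For $u\ne v$ let $H_{uv}:=U_{u,j(u)}\times U_{v,j'(v)}$. The set $(B-z)\cap H_{uv}$ contains no forbidden pair. It is therefore covered by the at most $\sigma^2$ subgroups in the union in (4). Choose $(a_{uv},b_{uv})\in R_{uv}$ with

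$$c_z\big(Z_{u,j(u),a_{uv}}\times Z_{v,j'(v),b_{uv}}\big)\ge\sigma^{-2}c_z(H_{uv}).\tag{11}$$

*The lists are short.* Fix $u$ and put $j=j(u)$. Use (9) with $H=H_{uv}$ and $a=a_{uv}$. By (11) we have $c_z(H\cap Z)\ge\sigma^{-2}c_z(H)$. Hence

$$c(Z_{u,j,A})\le\tau\sigma^2\,c(Z_{u,j,A\cup\{a_{uv}\}})\qquad\text{for all }v\ne u\text{ and }|A|<M.\tag{12}$$

Suppose that $\{a_{uv}:v\ne u\}$ contains a set $A$ of $M$ labels. Start from $Z_{u,j,\emptyset}=U_{u,j}$ and add these labels one at a time, using (12). Then apply (8) and (7). We obtain

$$c(U_{u,j})\le(\tau\sigma^2)^Mc(Z_{u,j,A})\le(\tau\sigma^2)^M\,\tau\,\sigma^{\binom M2}c(U_{u,j+1}).$$

Together with (10) and $M\ge2$, this gives

$$q^{|X|/D}<\sigma^{(M+8)(M+2)+2M+\binom M2}\le q^{12M^2\kappa},$$

which contradicts (2). So $\{a_{uv}:v\ne u\}$ has fewer than $M$ elements. The same argument in the second factor applies to $\{b_{vu}:v\ne u\}$.

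Let $\Lambda_u$ be the union of these two sets. Then $(a_{uv},b_{uv})\in R_{uv}\cap(\Lambda_u\times\Lambda_v)$ for all $u\ne v$. So $\Pi$ is $2M$-list satisfiable, a contradiction. □

**Proposition 8** *If $\Pi$ is not $2M$-list satisfiable, then $\alpha(G_\Pi)\le n^{3/\ell}$.*

*Proof* Let $S$ be stable. For $i<i'$, view the projection of $S$ to the coordinates $i,i'$ as a bipartite graph between two copies of $\Gamma$. By Lemma 7, every subgraph with at least one edge has a vertex of degree between $1$ and $\nu^{2/\ell}$. Orient the edges at this vertex away from it, delete them, and repeat. In the resulting orientation all outdegrees are at most $\nu^{2/\ell}$.

Each element of $S$ now defines a tournament on its $\ell$ coordinates, and every tournament has a directed Hamiltonian path. The element is determined by the order of the coordinates on this path, its entry in the first of them, and $\ell-1$ successive choices of an outgoing edge. Hence

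$$|S|\le\ell!\,\nu\,\nu^{2(\ell-1)/\ell}.$$

By (2) we have $\nu^{1/\ell}\ge2^{|X|}\ge2^{\ell^2}\ge\ell!$. So $|S|\le\nu^3=n^{3/\ell}$. □

## 6 Vertex transitive graphs

Fix a prime $p$ and $0<\varepsilon<1/2$. We consider Cayley graphs $G$ of $\mathbb Z_p^N$ that are promised to have one of the following properties:

- **(Y)** some subgroup of index at most $n^\varepsilon$ is stable;
- **(N)** $\alpha(G)\le n^\varepsilon$.

In case (Y) the cosets of the subgroup form a coloring, so $\chi_f\le\chi\le n^\varepsilon$ and $\alpha\ge n^{1-\varepsilon}$. In case (N) we have $\chi\ge\chi_f\ge n^{1-\varepsilon}$. Each of the three parameters thus differs by a factor of at least $n^{1-2\varepsilon}$ between the two cases.

**Theorem 9** *Fix a prime $p$, $0<\varepsilon<1/2$ and $0<\delta<1$.*

(a) *Unless FPT = W[1], no polynomial algorithm distinguishes* (Y) *from* (N).

(b) *Under ETH, no algorithm distinguishes them in time $O\big(n^{(\log n)^{1-\delta}}\big)$.*

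*Proof* Put $\ell:=\lceil3/\varepsilon\rceil$. We always take $q$ to be a power of $p$, so $G_\Pi$ is a Cayley graph of some $\mathbb Z_p^N$. By Lemma 5 it satisfies (Y) if $\Pi$ is satisfiable. By Proposition 8 it satisfies (N) if $\Pi$ is not $2M$-list satisfiable. It remains to meet (2) and to bound $n$.

(a) Use Lemma 4(a), so that $M=\ell$, $D=\ell-1$ and $|X|=\ell^k$. We may assume $k\ge7$. Put $\kappa:=\ell^{k-7}$, and let $q$ be the least power of $p$ with $q\ge\ell^k$ and $q^\kappa\ge|\Sigma|$. Then (2) holds, because $12\le\ell^4$. Since $q\le p\ell^k|\Sigma|^{1/\kappa}$, equation (5) gives

$$n=q^{\ell^{k+2}}\le(p\ell^k)^{\ell^{k+2}}\,|\Sigma|^{\ell^9}.$$

The exponent of $|\Sigma|$ does not depend on $k$. A polynomial algorithm would therefore contradict Theorem 1 with $L=2\ell$.

(b) Fix an integer $m>6/\delta$ and put $M:=2^m\ell$. Apply Theorem 2, with $\eta<(2M)^{-2}$, to a formula of size $s$. Let $d$ be the least integer with $d^{2m-6}\ge s(\log s)^c$.

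In the spirit of [1], we merge variables into blocks of size about $\sqrt s$. After padding, split the variables into $k:=d^{m-3}$ blocks of size $\kappa:=d^{m-3}$. The variables of $\Pi$ are the blocks, and its labels are the assignments to a block. The relation $R_{uv}$ requires all constraints inside the union of the blocks $u$ and $v$ to hold.

If the formula is satisfiable, so is $\Pi$. Otherwise $\Pi$ is not $2M$-list satisfiable, since lists for the blocks project to lists for the original variables.

Take $X=[d]^m$ and $D=md^2$, and let $q$ be the least power of $p$ with $q\ge d^m$. For large $s$ we have $d\ge12M^2m$ and $q\ge c$. Then Lemma 4(b) applies and (2) holds. By (5), $\log n=O(d^m\log d)$, and so

$$(\log n)^{2-\delta}\le s^{\frac{m(2-\delta)}{2m-6}+o(1)}.$$

The fraction in the exponent is less than 1, because $m\delta>6$. The instance $\Pi$ and the graph $G_\Pi$ are built in time polynomial in $n$ and $s$. So an algorithm running in time $O\big(2^{(\log n)^{2-\delta}}\big)$ would contradict ETH. □

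*Remark 10* Property (Y) can be decided in time $n^{O(\log n)}$ by listing all subgroups. So the exponent $1-\delta$ in Theorem 9(b) cannot be raised above 1. For the same reason, this promise problem is not NP-hard unless NP has quasi-polynomial algorithms. A proof that $n^{1-\varepsilon}$-approximation on vertex transitive graphs is NP-hard would need stable sets of a different kind.

We pass to circulants by writing vectors as integers in a large base.

**Lemma 11** *Let $G$ be a Cayley graph of $\mathbb Z_p^N$ and let $n'\ge(3p)^N$. In time polynomial in $n'$ one can construct a circulant $G'$ of order $n'$ with $\alpha(G')=\alpha(G)$.*

*Proof* Define $\phi:\mathbb Z^N\to\mathbb Z_{n'}$ by $\phi(x)=\sum_ix_i(3p)^{i-1}$. Suppose that $|x_i|<3p$ for all $i$ and $\phi(x)=0$. The sum has absolute value less than $n'$, so it vanishes as an integer. Reducing modulo $3p$ repeatedly gives $x=0$.

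Let $T$ be the connection set of $G$, and put

$$P:=\{x\in\mathbb Z^N:\ |x_i|<p\ \ \forall i,\quad x\bmod p\notin T\}.$$

Let $G'$ have connection set $\mathbb Z_{n'}\setminus\phi(P)$. A stable set of $G$, lifted to $\{0,\dots,p-1\}^N$, is mapped by $\phi$ injectively to a stable set of $G'$.

Conversely, translate a stable set of $G'$ so that it contains 0. Its elements then have the form $\phi(x)$ with $x\in P$. For two distinct elements $\phi(x)$ and $\phi(x')$ there is $y\in P$ with $\phi(x-x'-y)=0$. Hence $x-x'=y\in P\setminus\{0\}$. So the residues of $x$ and $x'$ modulo $p$ are distinct and nonadjacent in $G$. □

**Corollary 12** *Fix $0<\varepsilon<1/2$. Under their respective hypotheses, both lower bounds of Theorem 9 hold for distinguishing $\chi(G)\le n^\varepsilon$ from $\alpha(G)\le n^\varepsilon$ on circulants of prime order $n$.*

*Proof* Choose a prime $p$ with $p^{\varepsilon/4}\ge6$, and use Theorem 9 with $\varepsilon/4$. Given a graph of order $n_0=p^N$, apply Lemma 11 with a prime $n$ between $(3p)^N$ and $2(3p)^N$. Then $n_0\le n\le n_0^{1+\varepsilon/4}$.

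In case (N) the circulant has $\alpha\le n^\varepsilon$. In case (Y) it has $\chi_f=n/\alpha\le n^{\varepsilon/2}$. Lovász's inequality $\chi\le(1+\ln n)\chi_f$ [23] then gives $\chi\le n^\varepsilon$ for large $n$. □

*Remark 13* The choice of groups matters. Suppose that every nontrivial irreducible representation of a (nonabelian) group has dimension at least $d$, and consider a Cayley graph of degree $\Delta\ge1$. The standard multiplicity argument (see [14]) gives $d\lambda_{\min}^2\le n\Delta$ for its least eigenvalue. Since $\Theta\ge1+\Delta/|\lambda_{\min}|$ [24] and $\chi\le\Delta+1$, we get $\chi/\Theta\le n/\sqrt d$. On Cayley graphs of $\mathrm{PSL}_2(q)$, the theta number is therefore already within $O(n^{5/6})$ of the chromatic number.

## 7 Provable improvements of Θ

In the terminology of [10, Remark 9], a polynomial lower bound on $\chi$ *provably improves* $\Theta$ if it exceeds $\Theta(G)$ on every graph with $\Theta(G)\ne\chi(G)$.

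**Corollary 14** *Assume FPT ≠ W[1]. Let $\varphi$ be a rational-valued parameter of cubelike graphs that is computable in polynomial time and satisfies $\varphi\le\chi$. For every $0<\varepsilon<1/2$ there are infinitely many cubelike graphs $G$ with*

$$\varphi(G)\le\Theta(G)=\omega(G)\le n^\varepsilon\qquad\text{and}\qquad\chi_f(G)\ge n^{1-\varepsilon}.$$

*Proof* On a cubelike graph we may average the matrix $Y$ in (1) over all translations. The characters of $\mathbb Z_2^N$ then diagonalize $Y-J$. So $\Theta$ is the value of a linear program with small integer data, and it can be computed exactly in polynomial time.

Use Theorem 9(a) with $p=2$ and $\eta:=\varepsilon/2$ in place of $\varepsilon$. Given $G_0$ of order $n_0=2^N$, put $t:=2^{\lfloor\eta N\rfloor}$. Let $G$ be the Cartesian product of $G_0$ with the complete graph $K_t$. This graph is cubelike, and $\chi(G)=\max\{\chi(G_0),t\}$.

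In case (Y) the index of the stable subgroup is a power of 2, so it is at most $t$. Hence every graph of type (Y) passes the polynomial test

$$\max\{\varphi(G),\Theta(G)\}\le t.$$

By Theorem 9(a), infinitely many graphs of type (N) pass it as well. For these we have $t\le\omega(G)\le\Theta(G)\le t\le n^\varepsilon$. Since $n\le n_0^{1+\eta}$, we also have $\chi_f(G)\ge n_0^{1-\eta}\ge n^{1-\varepsilon}$. □

*Remark 15* Related results for arbitrary graphs are in [6,17]. Without the requirements of symmetry and a large gap, the question of [10] has a short answer under P ≠ NP. Line graphs of bridgeless cubic graphs have $\omega=\chi_f=3$, and their 3-colorability is NP-complete [19]. The content of Corollary 14 is that imposing both requirements does not help.

## 8 Example: the cones $\mathcal K_r$ on cubelike graphs

For the bounds $\Theta^{\mathcal K_r}$ no hypothesis is needed. We use the conflict graph [11] of a system of constraints given by a linear code, as in [28]. The positivity argument is that of Grigoriev [15] and Schoenebeck [26]. What we add is that both the scopes and the right-hand sides of the constraints depend linearly on a group element. This makes the graph cubelike and its stability number bounded.

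Fix $0<\varepsilon<1/2$. Apply the Gilbert–Varshamov bound and pass to the dual code. This gives $\gamma=\gamma(\varepsilon)>0$ and, for all large $N$, a linear code $C\le\mathbb F_2^{3N}$ with $|C|\le2^{\varepsilon N}$ whose projection to any set of at most $\gamma N$ coordinates is onto.

Given $r\ge0$, put $d:=3(r+2)$ and $\mu:=\lceil5d/\gamma\rceil$. Choose linear maps $F_1,\dots,F_{3N}:\mathbb F_2^N\to\mathbb F_2^\mu$ such that

$$|\{i:F_ig=0\}|\le\gamma N/d\qquad\forall g\ne0.\tag{13}$$

Random maps violate (13) with probability at most $2^N2^{3N}2^{-5N}<1$, so such maps exist.

Introduce binary unknowns $\xi_{i,y}$ for $i\in[3N]$ and $y\in\mathbb F_2^\mu$. For $g\in\mathbb F_2^N$ let $\xi[g]:=(\xi_{i,F_ig})_{i\in[3N]}$. Given a linear map $\beta:\mathbb F_2^N\to\mathbb F_2^{3N}$, *constraint* $g$ requires $\xi[g]\in\beta(g)+C$.

The graph $G_\beta$ has vertex set $\mathbb F_2^N\times C$. The vertex $(g,c)$ stands for the partial assignment $\xi[g]=\beta(g)+c$, and conflicting assignments are adjacent. Thus $G_\beta$ is cubelike, with connection set

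$$\{(g,c):\ F_ig=0\text{ and }\beta(g)_i+c_i=1\text{ for some }i\}.$$

Each set $\{g\}\times C$ is a clique.

**Lemma 16** *There is a linear map $\beta$ with $\alpha(G_\beta)\le2^{3\cdot2^\mu}$.*

*Proof* A stable set gives an assignment $\xi$ that satisfies at least as many constraints as the set has vertices. Choose $\beta$ uniformly at random. Fix $\xi$ and linearly independent $g_1,\dots,g_j$. The probability that $\xi$ satisfies these $j$ constraints is $(|C|2^{-3N})^j\le2^{-2Nj}$. There are at most $2^{3N2^\mu}2^{Nj}$ such choices.

For $j=3\cdot2^\mu+1$ the union bound is less than 1. So for some $\beta$, the constraints satisfied by any one assignment span a space of dimension at most $3\cdot2^\mu$. □

**Lemma 17** $\Theta^{\mathcal K_r}(G_\beta)\le|C|$ *for every linear map $\beta$.*

*Proof* The *scope* of a set $S$ of constraints is the set of unknowns occurring in it. Let $|S|<d$ and $g\notin S$. By (13), constraint $g$ shares at most $\gamma N$ unknowns with $S$. By the choice of $C$, every assignment to the scope of $S$ extends in the same positive number of ways to one that satisfies $g$.

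So for $|S|\le d$ the solutions of $S$ form a nonempty affine space. Let $\mathbb E_S$ denote the average over this space. If $S\subseteq S'$ and $|S'|\le d$, then $\mathbb E_S$ and $\mathbb E_{S'}$ agree on functions of the scope of $S$.

Take an indeterminate $x_v$ for each vertex $v=(g,c)$, and interpret it as the indicator of $\xi[g]=\beta(g)+c$. For a monomial of degree at most $d$, let $\mathcal L$ be its average under $\mathbb E_S$, where $S$ is the set of constraints that it involves. Extend $\mathcal L$ linearly. The value of $\mathcal L$ on a monomial depends only on which indeterminates occur in it. Moreover,

$$\mathcal L(x_v)=\frac1{|C|},\qquad\mathcal L(x_ux_v)=0\ \ (uv\in E),\qquad\mathcal L\Big(f\sum_vx_v\Big)=2^N\mathcal L(f)\ \ (\deg f<d).\tag{14}$$

We claim that

$$\mathcal L(f^2)\ge0\qquad\text{if }\deg f\le r+2.\tag{15}$$

Index a matrix by the pairs $(S,\psi)$, where $|S|\le r+2$ and $\psi$ is a $\pm1$-valued character of the unknowns in the scope of $S$. Let its entries be $\mathbb E_{S\cup S'}(\psi\psi')$. On an affine space a character is either constant or has mean zero. So the entries are $0$ or $\pm1$, with ones on the diagonal.

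The three entries between any three indices can all be computed under $\mathbb E_{S\cup S'\cup S''}$. Hence, if two of them are nonzero, the third is their product. The matrix is therefore block diagonal, with blocks $ww^T$ for sign vectors $w$, and so it is positive semidefinite. Expanding each monomial of $f$ in the characters of its scope gives (15).

Now let $A\in\mathcal K_r$. Average the defining sum of squares over all sign changes of the indeterminates, and substitute $x_v$ for $x_v^2$. This writes $(\sum_vx_v)^r\,x^TAx$ as a sum of terms $x^If^2$ of degree $r+2$, where $x^I$ is a squarefree monomial. By (15),

$$\mathcal L(x^If^2)=\mathcal L\big((x^If)^2\big)\ge0.$$

With (14) this gives $\mathcal L(x^TAx)\ge0$. Thus $Y:=|C|^2\mathcal L(xx^T)$ lies in $\mathcal K_r^*$. Its diagonal entries equal $|C|$, and it vanishes on the edges. Finally,

$$(Y-J)_{uv}=\mathcal L\big((|C|x_u-1)(|C|x_v-1)\big),$$

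so $Y-J\succeq0$ by (15). Hence $Y$ is feasible for (1) with $t=|C|$. □

**Theorem 18** *For every $0<\varepsilon<1/2$ there are constants $c_\varepsilon$ and $N_\varepsilon$ with the following property. For all $r\ge0$ and $N\ge N_\varepsilon$ there is a cubelike graph $G$ with $2^N\le n\le4^N$ vertices such that*

$$\Theta^{\mathcal K_r}(G)=\Theta(G)=\omega(G)\le n^\varepsilon\qquad\text{and}\qquad\chi_f(G)\ge n\big/2^{2^{c_\varepsilon(r+1)}}.$$

*Proof* Take $G=G_\beta$ from Lemma 16. By Lemma 17,

$$|C|\le\omega(G)\le\Theta(G)\le\Theta^{\mathcal K_r}(G)\le|C|\le n^\varepsilon.$$

The bound on $\chi_f(G)=n/\alpha(G)$ follows from $\mu=\lceil15(r+2)/\gamma\rceil$. □

*Remark 19* The inequalities $\Theta^{\mathcal K_r}(G)\le n^\varepsilon$ and $\chi_f(G)\ge n^{1-\varepsilon}$ thus persist up to a level $r=\Omega_\varepsilon(\log\log n)$. For graphs without symmetry, gaps of this size are known at polynomially many levels of Lasserre's hierarchy, see [5,28]. We do not know whether such levels can be reached on vertex transitive graphs.
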